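# A Short Proof of Convergence for Distributed Power Sharing in Lossy Microgrids Under Voltage Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main convergence theorem of Chang and Zhang for distributed control of lossy island microgrids. Their Lyapunov function can be scaled to dominate the squared speed of the voltage profile. Under their load assumption, quadratic disturbance bound and matrix inequality, one integration then gives exponential convergence to a single power sharing profile, within the voltage constraints, from an explicit set of initial states. This set is nonempty whenever a secure power sharing profile exists. That premise is necessary and is also used in the original paper. A three-bus example shows that it does not follow, as claimed there, from the existence of a secure power flow. A second example shows that the quadratic bound cannot be replaced by a norm bound with the same constant.

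*Key words:* Microgrid Control, Power Sharing, Voltage Regulation, Lyapunov Function, Arc Length

## 1 Introduction

An island microgrid depends on its inverters to keep the network at an acceptable operating point. They must hold the nominal frequency, divide the active and reactive demand in prescribed ratios, and keep voltage magnitudes and branch angles within limits.

Nonlinear analyses of these tasks are available for lossless lines [2] and for lines with a common R/X ratio [3]. It is also known that reactive power sharing can conflict with voltage regulation [4]. Chang and Zhang [1] treat meshed networks with arbitrary R/X ratios by feeding back the normalized injections through a graph Laplacian. Their main result, Theorem 1 of [1], asserts that a matrix inequality of the type studied in [5] gives exponential convergence to secure power sharing from some nonempty set of initial states.

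The proof in [1] is the only one we know. It passes through three auxiliary time-varying systems, a notion of robust stability and a null space condition on the gain. Its return to the voltage profile, Lemma 2 of [1], is incomplete. That lemma infers security of the voltages from the values of the injections, which do not determine the voltages. It also transfers a convergence rate from injections to voltages without an estimate.

We avoid these steps by estimating the voltage profile $x$ directly. Inside the secure set, a multiple $V$ of the Lyapunov function of [1] satisfies
$$\|\dot x\|^2\le V,\qquad \dot V\le-\xi V .$$
The trajectory therefore has length at most $2\sqrt{V(x(0))}/\xi$. If the boundary is at least that far away, the trajectory stays secure and converges. Only calculus and Gronwall's inequality are needed.

The function $V$ and its decay inequality are due to [1], following [5]. Proving convergence by bounding length goes back to Łojasiewicz [6] and Polyak [7], and was developed for continua of equilibria by Bhat and Bernstein [8]. The closest arguments to ours confine a gradient method to a ball about its initial point [9–11]. Our contribution is to observe that this idea replaces the rest of the analysis in [1].

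Two hypotheses of [1] need care. First, the existence of a secure power sharing profile has to be treated as a premise. Second, one constant is used there both in a norm bound and in a quadratic bound on the load disturbance. We prove the stated conclusion under both readings. Attraction of nearby states is proved under the quadratic bound, and can fail under the other.

Section 2 sets up the model. Section 3 contains the whole proof. Section 4 gives the two examples, on which the proof does not depend, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\partial F$ for the boundary of a set $F$, and $d(x,F)$ for the distance from $x$ to $F$. Results and equations of [1] are numbered as in its arXiv version.

## 2 Problem Formulation

The bus set $\mathcal V$ consists of $n_I\ge2$ inverter buses $\mathcal V_I$ and the load buses $\mathcal V_L$. The set of lines is $\mathcal E$. Bus $i$ has state $x_i=[\theta_i,E_i]^T$, its voltage angle and magnitude, with angles measured in a frame rotating at the nominal frequency. The *voltage profile* is $x=[x_I^T,x_L^T]^T$. If the entries of the admittance matrix have moduli $Y_{ij}$ and arguments $\phi_{ij}$, the injections are
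$$
\begin{aligned}
P_i(x)&=E_i\sum_{j\in\mathcal V}Y_{ij}E_j\cos(\theta_i-\theta_j-\phi_{ij}),\\
Q_i(x)&=E_i\sum_{j\in\mathcal V}Y_{ij}E_j\sin(\theta_i-\theta_j-\phi_{ij}).
\end{aligned}\tag{1}
$$
Given nonzero nominal values $P_i^*,Q_i^*$, put $S_i=[P_i/P_i^*,\,Q_i/Q_i^*]^T$ and stack these vectors over $\mathcal V_I$ into $S_I$. Let $\mathcal O=\{\mathbf 1_{n_I}\otimes s: s\in\mathbb R^2\}$.

**Definition 1 (Security and Power Sharing).** The secure profiles form the closed set
$$\mathcal X_c=\{x:\ \underline E_i\le E_i\le\bar E_i\ \ \forall i\in\mathcal V,\quad |\theta_i-\theta_j|\le\gamma\ \ \forall\{i,j\}\in\mathcal E\}.$$
Those which also share power proportionally form $\mathcal X_e=\{x\in\mathcal X_c: S_I(x)\in\mathcal O\}$.

The control objectives are $x\in\mathcal X_e$ and frequency regulation, that is, $\dot\theta_i=0$ at every bus.

Let $L$ be the Laplacian of the connected communication graph, let $\bar L=L\otimes I_2$, and let $K$ be block diagonal with $2\times2$ blocks. The controller of [1] is
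$$\dot x_I=K\bar L\,S_I(x).\tag{2}$$
The loads are subject only to the following condition.

**Assumption 1.** There is $\kappa>0$ with $\|\dot x_L\|\le\kappa\|\dot x_I\|$.

A *trajectory* is a locally absolutely continuous curve $x(t)$, $t\ge0$, that satisfies (2) and Assumption 1. Relations involving derivatives are understood almost everywhere. Security is not part of this definition and has to be proved.

## 3 A Direct Convergence Analysis

We first recall the hypotheses of [1] and then prove convergence.

### 3.1 Existence of Solutions

Convergence to $\mathcal X_e$ requires $\mathcal X_e\ne\emptyset$. For this purpose Lemma 1 of [1] lists the following conditions, attributed to Wu and Kumagai [12]. Here $B_{jk}=Y_{jk}\sin\phi_{jk}$.

- (a) The network is connected.
- (b) The admittance matrix equals its transpose.
- (c) $2E_j>E_k$ for all buses $j,k$.
- (d) The current limit of each line $\{j,k\}$ is at most $\frac\pi2B_{jk}$.
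- (e) $\underline E_j(-B_{jj}+\sum_{k\in\mathcal V_I}B_{jk})\ge\sum_{k\ne j}B_{jk}\bar E_k$ at each load bus $j$, strictly at one or more.
- (f) The active injections, and the reactive injections at load buses, lie in certain intervals fixed by the network and its limits.

That lemma concludes that a secure power flow exists. Remark 3 of [1] then takes the nominal injections to be chosen so that $\mathcal X_e\neq\emptyset$, and (a)–(f) play no other role in the proof there. The remark restricts only the $P_i^*$, whereas Example 1 shows that the $Q_i^*$ matter too. We therefore use the premise $\mathcal X_e\ne\emptyset$ itself and dispense with (a)–(f).

### 3.2 The Matrix Inequality

Let the rows of $R$ be an orthonormal basis of $\mathcal O^\perp$. Define the *mismatch* $y(x)=RS_I(x)$, so that $\mathcal X_e=\{x\in\mathcal X_c:y(x)=0\}$. Since $\bar L$ vanishes on $\mathcal O$, we have $\bar L=\bar LR^TR$. With $G=K\bar LR^T$, every trajectory thus satisfies
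$$\dot x_I=Gy,\qquad \|\dot x\|^2\le(1+\kappa^2)\|Gy\|^2.\tag{3}$$

Let $J_I$ and $J_L$ be the Jacobians of $S_I$ with respect to $x_I$ and $x_L$. By the chain rule,
$$\dot y=A(x)y+w,\qquad A(x)=RJ_I(x)G,\quad w=RJ_L(x)\dot x_L.\tag{4}$$
Our $y,A,w$ are the $\hat z,\hat A_{11},\hat w$ of [1].

The disturbance bound used in the proof of Proposition 2 of [1] is that, along trajectories,
$$\|w\|^2\le\zeta\|y\|^2\quad\text{whenever }x\in\mathcal X_c.\tag{5}$$
The matrix inequality, Eq. (16) of [1], asks for $\epsilon,\xi>0$ and $U=U^T\succ0$ such that
$$
\begin{bmatrix}A(x)^TU+UA(x)+\epsilon\zeta I+\xi U&U\\U&-\epsilon I\end{bmatrix}\preceq0\quad\forall x\in\mathcal X_c.\tag{6}
$$

**Remark 1.** By (1), $J_L$ is bounded on $\mathcal X_c$. Assumption 1 therefore gives $\|w\|\le\rho\|y\|$ there, with $\rho=\kappa\|G\|\sup_{\mathcal X_c}\|J_L\|$. So (5) is automatic for $\zeta\ge\rho^2$. In [1], $\zeta$ is introduced through the norm bound $\|w\|\le\zeta\|y\|$ and then used as in (5). The norm bound implies (5) when $\zeta\le1$. Corollary 1 covers both readings for every $\zeta$.

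### 3.3 Analysis of System (2)

**Lemma 1.** *Under Assumption 1, a trajectory starting in $\mathcal X_e$ is constant.*

**Proof.** The map $y$ is smooth and $y(x(0))=0$. On any bounded time interval, (3) therefore gives $\|\dot x\|\le C\|x-x(0)\|$ for some constant $C$. Gronwall's inequality yields $x\equiv x(0)$. $\square$

Inequality (6) is preserved when $U$ and $\epsilon$ are multiplied by the same positive number. We may therefore arrange that
$$U\succeq(1+\kappa^2)G^TG.\tag{7}$$
With this scaling, define
$$V(x)=y(x)^TUy(x),\qquad r(x)=\frac2\xi\sqrt{V(x)},$$
$$\mathcal X_{c,s}=\{x\in\mathcal X_c:\ r(x)\le d(x,\partial\mathcal X_c)\}.$$

**Theorem 1.** *Suppose that Assumption 1, (5) and (6) hold, with $U$ scaled as in (7).*

*(a) Every trajectory that stays in $\mathcal X_c$ converges to a point $x_\infty\in\mathcal X_e$. With $r_0=r(x(0))$,*
$$\|x(t)-x_\infty\|\le r_0e^{-\xi t/2},\qquad\|\dot x(t)\|\le\tfrac\xi2r_0e^{-\xi t/2}.$$

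*(b) Every trajectory that starts in $\mathcal X_{c,s}$ stays in $\mathcal X_c$.*

*(c) The set $\mathcal X_{c,s}$ contains $\mathcal X_e$, and a neighborhood of each point of $\mathcal X_e$ interior to $\mathcal X_c$.*

**Proof.** Suppose that the trajectory lies in $\mathcal X_c$ on $[0,\tau]$. Evaluating the quadratic form (6) at $[y^T,w^T]^T$ and using (4) and (5) gives
$$\dot V+\xi V\le\epsilon\left(\|w\|^2-\zeta\|y\|^2\right)\le0 .$$
Hence $e^{\xi t}V$ is nonincreasing. By (3) and (7), $\|\dot x\|^2\le V$. Consequently
$$\|\dot x(t)\|\le\sqrt{V(x(t))}\le\tfrac\xi2r_0e^{-\xi t/2},\qquad0\le t\le\tau.\tag{8}$$

(a) Here (8) holds for all $t\ge0$. The speed is integrable, so $x(t)$ has a limit $x_\infty$ in the closed set $\mathcal X_c$. Integrating (8) over $[t,\infty)$ gives the distance bound. Letting $t\to\infty$ in (8) gives $V(x_\infty)=0$, so $x_\infty\in\mathcal X_e$.

(b) If $r_0=0$, apply Lemma 1. Otherwise $x(0)$ is interior to $\mathcal X_c$. If the trajectory first met $\partial\mathcal X_c$ at a time $\tau$, integrating (8) would give
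$$\|x(\tau)-x(0)\|\le r_0\left(1-e^{-\xi\tau/2}\right)<r_0\le d(x(0),\partial\mathcal X_c),$$
which is impossible.

(c) The function $r$ is continuous and vanishes on $\mathcal X_e$. The function $d(\cdot,\partial\mathcal X_c)$ is continuous and is positive in the interior of $\mathcal X_c$. $\square$

The conclusion of Theorem 1 of [1] follows at once.

**Corollary 1.** *Suppose that Assumption 1 and (6) hold and that $\mathcal X_e\ne\emptyset$. Then there is a nonempty subset of $\mathcal X_c$ from which every trajectory stays secure and converges exponentially to a point of $\mathcal X_e$. All the control objectives hold at that point.*

**Proof.** If (5) holds, take $\mathcal X_{c,s}$ and apply Theorem 1. Otherwise take $\mathcal X_e$ and apply Lemma 1. In both cases the limit is a rest point by Lemma 1, so frequency regulation holds there. $\square$

The second case arises only if $\zeta>1$ is read as a norm bound. Example 2 shows that no set larger than $\mathcal X_e$ can then be guaranteed.

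**Remark 2.** Part (a) covers every trajectory that obeys the security constraints, so the explicit choice of $\mathcal X_{c,s}$ loses nothing relative to [1]. Its speed bound shows that the frequency deviation decays exponentially at every bus, including the load buses. Estimate (8) also excludes finite escape time from $\mathcal X_{c,s}$. The proof places no restriction on the topology or the R/X ratios, and does not use the null space of $K$.

## 4 Examples

This section justifies our treatment of the two hypotheses. Let inverters 1 and 2 communicate with each other, and join each to load bus 3 by a lossless line of unit reactance. With $\delta_i=\theta_i-\theta_3$,
$$P_i=E_iE_3\sin\delta_i,\qquad Q_i=E_i^2-E_iE_3\cos\delta_i,\qquad i=1,2.$$
Take $\gamma=0.1$, voltage ranges contained in $[0.95,1.05]$, any positive nominal values, and $K=-kI$ with $k>0$. Conditions (a)–(e) of Section 3.1 hold with unit current limits. In particular, the left side of (e) is at least $3.8$ and the right side at most $2.1$.

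We first check (6). The Jacobians of $(P_i,Q_i)$ with respect to $x_i$ and $x_3$ are
$$
M_i=\begin{bmatrix}E_iE_3\cos\delta_i&E_3\sin\delta_i\\E_iE_3\sin\delta_i&2E_i-E_3\cos\delta_i\end{bmatrix},\qquad
N_i=\begin{bmatrix}-E_iE_3\cos\delta_i&E_i\sin\delta_i\\-E_iE_3\sin\delta_i&-E_i\cos\delta_i\end{bmatrix}.
$$
On $\mathcal X_c$, the entries of $M_i-I$ and $N_i+I$ have modulus at most $0.16$, so these matrices have norm at most $0.32$.

Put $D_i=\operatorname{diag}(1/P_i^*,1/Q_i^*)$, $R=[I,\,-I]/\sqrt2$ and $U=(D_1+D_2)^{-1}$. Then $G=-2kR^T$ and
$$UA=-kH,\qquad H=U(D_1M_1+D_2M_2).$$
Each row of $H$ is a convex combination of the corresponding rows of $M_1$ and $M_2$. Thus $\|H-I\|\le0.32$ and $A^TU+UA\preceq-kI$.

Let $m=\sup_{\mathcal X_c}\|J_L\|$, and choose $\zeta=\rho=2k\kappa m$, $\xi=1$ and $\epsilon=k/(2\zeta)$. By a Schur complement, (6) holds provided
$$k/2\ge\|U\|+4\kappa m\|U\|^2.\tag{9}$$
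For any $\kappa$, this is true for large $k$. If $k=4\|U\|$ and $\kappa$ is small, then (9) holds with $\zeta\le1$, so (5) holds as well.

**Example 1 (A secure power flow does not give $\mathcal X_e\neq\emptyset$).** Require $E_1,E_2\in[1,1.05]$ and $E_3\in[0.95,0.99]$. Then $0.01\le Q_i\le0.11$ on $\mathcal X_c$ for $i=1,2$. Set $Q_2^*=12Q_1^*$. Power sharing would need $Q_2=12Q_1\ge0.12$, so $\mathcal X_e=\emptyset$.

This holds for all positive $P_1^*,P_2^*$ and all load injections, and condition (f) does not involve the $Q_i^*$. In particular, we may read off the $P_i^*$ and the load injections from any secure profile with $\delta_1,\delta_2>0$. A secure power flow with those injections then exists, and (5) and (6) hold for suitable $k$ and $\kappa$, but there is no power sharing profile to converge to.

**Example 2 (The norm bound does not give attraction).** Let every voltage range be $[0.95,1.05]$, and let $(P_2^*,Q_2^*)=2(P_1^*,Q_1^*)$. The profile $\theta_i=0$, $E_i=1$ lies in $\mathcal X_e$ and is interior to $\mathcal X_c$. Since $D_1=2D_2$,
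$$\sqrt2\,D_2^{-1}\dot y=2M_1\dot x_1-M_2\dot x_2+(2N_1-N_2)\dot x_3 .$$
On $\mathcal X_c$ we have $\|2N_1-N_2+I\|\le0.96$, so $2N_1-N_2$ has an inverse of norm at most $25$. Also $\|M_i\|\le1.32$. The load motion
$$\dot x_3=-(2N_1-N_2)^{-1}(2M_1\dot x_1-M_2\dot x_2)$$
therefore satisfies Assumption 1 near $\mathcal X_c$ with $\kappa=100$, and it keeps $y$ constant.

Choose $k$ to satisfy (9). Then (6) and $\|w\|\le\zeta\|y\|$ both hold. However, $y$ is Lipschitz on the convex set $\mathcal X_c$ and vanishes on $\mathcal X_e$. A solution starting in $\mathcal X_c\setminus\mathcal X_e$ therefore either leaves $\mathcal X_c$ or remains bounded away from $\mathcal X_e$.

## 5 Conclusion

We have reduced the convergence theorem of Chang and Zhang to one speed estimate and its integral. Under Assumption 1, the quadratic bound (5) and the matrix inequality (6), this estimate gives security, power sharing and frequency regulation together, with an explicit rate and an explicit set of initial states. That set is nonempty whenever $\mathcal X_e$ is. The gain design and contingency results of [1] have not been examined here.
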